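# Mean-Variance Optimization in Markov Decision Processes with Rarely Observed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon Markov decision processes in which a variance-averse decision maker sees every state but may look at the cumulative reward only $k$ times. We determine, up to constant factors, the worst-case increase in the optimal variance. With horizon $T$ and rewards bounded by $K$, it is of order $K^2T^{3/2}/\sqrt{k}$ if the dates are fixed in advance, and of order $K^2T^{3/2}/k$ if they are chosen as the process unfolds. The second rate is proved for $k<\sqrt T$ in general, and for $k$ up to order $T$ when the random rewards have variances bounded away from zero. The upper bounds come from a simulation that imitates any policy and preserves the law of its states and actions exactly.

**Keywords:** Markov processes; mean-variance tradeoff; value of information; sampled control.

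## I. Introduction

A decision maker who maximizes the expected cumulative reward of a Markov decision process (MDP) never needs to know how much has been earned so far. This changes when the variance also matters. Mannor and Tsitsiklis (2011) showed that access to the cumulative reward can strictly improve the mean-variance tradeoff. Their algorithms, like later ones (Piribauer, Sankur, & Baier, 2022; Xia & Yu, 2025), rely on policies that track it from stage to stage.

Yet the cumulative reward is often the expensive thing to observe. Consider the two motivating examples of Mannor and Tsitsiklis, a managed fund and a deposition process. Market conditions and machine settings are always visible, but valuing an illiquid portfolio takes an appraisal, and finding the thickness of a coating takes a measurement. We call such an observation an *audit*. How much variance is added when only $k$ audits are allowed, and when should they be made?

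Without audits the loss can be of order $K^2T^{3/2}$, even though the unobserved noise has variance at most $K^2T$. Audits on a fixed calendar divide this loss by about $\sqrt k$, whereas audits timed by the decision maker divide it by about $k$. Reducing the loss to $O(K^2T)$ therefore takes order $T$ audits of the first kind and only order $\sqrt T$ of the second. For $k<\sqrt T$, one timing rule attains the better rate in every MDP. It adds up the variances of the reward distributions used so far, and makes the $j$th audit when the total reaches a threshold that grows like $j^3$.

We know of no earlier bounds on this loss. Bäuerle and Rieder (2017) reduce risk-sensitive problems with unobserved costs to problems on a space of distributions. Lazzati and Metelli (2025) approximate the return distribution of an arbitrary policy using a discretized cumulative reward, which is still updated at every stage. In linear-quadratic-Gaussian control, an optimal measurement schedule can be fixed in advance (Meier, Peschon, & Dressler, 1967). For first order linear systems, sampling triggered by a sensor that watches the signal gains a constant factor over periodic sampling (Åström & Bernhardsson, 2002). Closest in spirit is discrete hedging, where unevenly spaced dates can improve the rate of convergence (Geiss, 2002).

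Our policies feed simulated rewards to a fully informed policy. They steer the simulated total toward the audited one, in a way that the informed policy cannot detect. The idea of undetectable steering comes from Gaussian models of insider trading (Kyle, 1985; Back & Pedersen, 1998). To carry it out for arbitrary, adaptively chosen reward distributions, we use a deconvolution argument in the spirit of Ruzsa and Székely (1983), together with the martingale couplings of Strassen (1965).

Section II gives the model and the main theorem. Section III proves the lower bounds, and Section IV the upper bounds. Section V discusses extensions and what remains open.

## II. The Model

### A. Markov Decision Processes

An MDP has a horizon $T$, finite state and action sets, a fixed initial state, transition probabilities $p_t(\cdot\mid s,a)$, and finitely supported reward distributions $g_t(\cdot\mid s,a)$ on $[-K,K]$. At stage $t=0,\dots,T-1$, an action $A_t$ is chosen in state $S_t$. The reward $R_t$ and the next state are then drawn independently from $g_t(\cdot\mid S_t,A_t)$ and $p_t(\cdot\mid S_t,A_t)$. The cumulative reward is $W_t=R_0+\dots+R_{t-1}$.

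Let $\bar r_t$ be the mean of $g_t(\cdot\mid S_t,A_t)$, and let $\nu_t$ be the same distribution shifted to have mean zero. Then $\nu_t$ is supported in $[-2K,2K]$ and has variance at most $K^2$. The scale of the total noise is
$$\bar\sigma=K\sqrt T .$$

For $0<\beta\le1$, an MDP is *$\beta$-regular* if each reward distribution has variance either zero or at least $\beta K^2$. For example, a fixed time-homogeneous MDP is $\beta$-regular with $\beta$ independent of $T$.

### B. Policies

As in Mannor and Tsitsiklis (2011), $\Pi_{h,u}$ is the class of randomized policies that see the whole history, rewards included.

A *$k$-audit policy* may randomize, and it sees and remembers all states and actions. It does not see the rewards. At no more than $k$ times $t\le T$ it may make an audit, which reveals $W_t$ before any action at time $t$ is chosen. We distinguish two classes.

- In $\Pi_k^{\rm self}$ (*self-timed* audits), the decision to audit may depend on everything the policy has seen.
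- In $\Pi_k^{\rm cal}$ (*calendar* audits), the dates are chosen, possibly at random, before the process starts.

Thus $\Pi_k^{\rm cal}\subset\Pi_k^{\rm self}\subset\Pi_{h,u}$. Our lower bounds hold even if an audit reveals every past reward.

### C. Performance Criteria

Write $J_\pi$ and $V_\pi$ for the mean and variance of $W_T$ under $\pi$. For a class $\Pi$, let
$$v_\Pi(\lambda)=\inf\{V_\pi:\pi\in\Pi,\ J_\pi\ge\lambda\},$$
and let $v^*=v_{\Pi_{h,u}}$. The worst-case loss of $\Pi$ at variance level $v$ is
$$\Delta(\Pi,v)=\sup\{v_\Pi(\lambda)-v^*(\lambda)\}.$$
The supremum is over all MDPs with the given $T$ and $K$, and all $\lambda$ with $v^*(\lambda)\le v$. The choice $v=K^2T^2$ covers every feasible $\lambda$.

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

**Theorem 1.** *There is a universal $c_0>0$ such that the following hold whenever $k+1\le c_0T$ and $0\le v\le K^2T^2$.*

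*(a) For calendar audits,*
$$\Delta(\Pi_k^{\rm cal},v)\asymp\frac{\bar\sigma\sqrt v}{\sqrt{k+1}}+\frac{\bar\sigma^2}{k+1}.$$

*(b) For self-timed audits, if also $k+1\le\sqrt T$,*
$$\Delta(\Pi_k^{\rm self},v)\asymp\frac{\bar\sigma\sqrt v}{k+1}+\frac{\bar\sigma^2}{k+1}.$$

*(c) If the supremum is restricted to $\beta$-regular MDPs, then (b) holds without the condition $k+1\le\sqrt T$, with an upper constant that depends on $\beta$.*

In particular, at the diffusive level $v=\bar\sigma^2$, the relative loss is of order $k^{-1/2}$ with calendar audits and $k^{-1}$ with self-timed ones.

## III. Comparison of Policy Classes

This section proves the lower bounds in Theorem 1. By scaling, we take $K=1$. Put
$$n=\lfloor T/4\rfloor,\qquad d=\Big\lfloor \frac{n}{2(k+1)}\Big\rfloor .$$
We choose $c_0$ small enough that $n\ge25$ and $d\ge1$. Then $d\asymp T/(k+1)$.

In our examples, every reward is either deterministic or a fair $\pm1$ coin, so the examples are $1$-regular. To *pay* an integer amount means to enter a chain of states that delivers it in deterministic unit installments, with no further decisions. All later rewards are zero.

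### A. Audits Improve Performance

Let $X_0=0,X_1,\dots,X_n$ be a simple random walk. In round $i$, an observer decides, on the basis of earlier observations, whether to look at $X_0,\dots,X_i$. The observer then announces a real number $a_i$. Let $[x]_D$ be the point of $[-D,D]$ nearest to $x$.

**Proposition 1.** *Suppose that the observer looks at most $k$ times. If $D\ge4\sqrt n$, and $\theta$ is uniform on $\{1,\dots,n\}$ and independent of everything else, then*
$$\mathbb E\big([X_\theta]_D-a_\theta\big)^2\ge d/192 .$$

**Proof.** By conditioning, we may assume that the observer does not randomize. For $d<i\le n$, let $B_i$ be the event that $|X_{i-d}|\le D/2$ and that there is no look in rounds $i-d+1,\dots,i$. This event is determined by $X_0,\dots,X_{i-d}$, and on it so is $a_i$.

Each look rules out at most $d$ indices, and Chebyshev's inequality gives $\mathbb P(|X_{i-d}|>D/2)\le1/4$. Hence
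$$\sum_i\mathbb P(B_i)\ge n-d-kd-n/4\ge n/4 .$$

The increment $X_i-X_{i-d}$ is symmetric, with second moment $d$ and fourth moment at most $3d^2$. By the Paley–Zygmund inequality, it is at least $\sqrt{d/2}$ with probability at least $1/24$, and likewise at most $-\sqrt{d/2}$. Since $\sqrt{d/2}\le D/2$, on $B_i$ one of these two events forces $|[X_i]_D-a_i|\ge\sqrt{d/2}$. The expectation is therefore at least $\frac14\cdot\frac1{24}\cdot\frac d2$. **q.e.d.**

The next observation turns a gap in second moments into a gap in variances.

**Proposition 2.** *Let $1\le L\le n$ be an integer. Consider an MDP whose first transition leads, with equal probabilities, to a payment of $-L$ or to a branch $\mathcal B$. Suppose that, conditionally on entering $\mathcal B$:*

*(i) every policy has mean at most $L$;*

*(ii) some policy in $\Pi_{h,u}$ has mean zero and second moment $q\le2L^2$;*

*(iii) every policy in $\Pi$ has second moment at least $q+\delta$.*

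*Then $v^*(-L/2)\le2L^2$ and $v_\Pi(-L/2)\ge v^*(-L/2)+\delta/2$.*

**Proof.** A policy with conditional moments $m$ and $q'$ on $\mathcal B$ has
$$J=\frac{m-L}2,\qquad V=\frac{q'}2+\frac{L^2}4+\frac{m(2L-m)}4 .$$
The constraint $J\ge-L/2$ means that $m\ge0$, and then (i) makes the last term nonnegative. That term vanishes for the policy in (ii). **q.e.d.**

**Theorem 2.** *Let $0\le v\le T^2$. Then:*

*(a) $\Delta(\Pi_k^{\rm self},v)\ge cT/(k+1)$;*

*(b) $\Delta(\Pi_k^{\rm self},v)\ge c\sqrt{Tv}/(k+1)$.*

**Proof.** Both examples consist of up to $n$ rounds of two stages. The first stage of a round yields a fair $\pm1$ reward. The second yields no reward, and the action there is an integer *guess* $a$. After the guess in round $i$, the process moves to a *settlement* with probability $1/(n-i+1)$.

The last round $\theta$ is uniform on $\{1,\dots,n\}$ and independent of the coins. The states reveal nothing about the coins. A $k$-audit policy, run as though the settlement had not yet come, is therefore an observer as in Proposition 1.

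(a) Allow guesses $|a|\le n$, and let the settlement pay $-a$. Then $W_T=X_\theta-a_\theta$, and a fully informed policy has variance zero. For a $k$-audit policy with mean $J$, apply Proposition 1 with $D=n$ to the announcements $a_i+J$. Its variance is at least $d/192$. Taking $\lambda=-T$ proves the claim.

(b) Let $D=\lceil4\sqrt n\rceil$. If $v<2D^2$, the claim follows from (a). Otherwise put $L=\min\{n,\lfloor\sqrt{v/2}\rfloor\}$, so that $L\ge D$, $L\asymp\sqrt v$, and $2L^2\le v$.

Allow guesses $|a|\le D$. The settlement pays $\pm L$ with probabilities
$$\frac12\Big(\frac12+\frac{a^2}{2DL}\mp\frac a{2D}\Big),$$
and pays zero otherwise. These two numbers are nonnegative and have sum at most one. Given $X_\theta=x$ and $a_\theta=a$, the second moment of the total reward is
$$x^2+\frac{L^2}2+\frac L{2D}\big((x-a)^2-x^2\big).$$

The guess $a=[x]_D$ gives mean zero, by symmetry, and second moment $q\le n+L^2/2\le2L^2$. For any $|a|\le D$,
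$$(x-a)^2-(x-[x]_D)^2\ge([x]_D-a)^2 .$$
By Proposition 1, every $k$-audit policy has second moment at least $q+Ld/(384D)$. Every policy has mean at most $L$. Now use this process as the branch $\mathcal B$ in Proposition 2. The construction takes at most $3n+1\le T$ stages. **q.e.d.**

### B. Timing Improves Performance

**Theorem 3.** *For $0\le v\le T^2$, we have $\Delta(\Pi_k^{\rm cal},v)\ge c\sqrt{Tv/(k+1)}$.*

**Proof.** If $v<8d$, use Theorem 2(a). Otherwise put $L=\min\{n,\lfloor\sqrt{v/2}\rfloor\}\ge\sqrt d$.

The branch $\mathcal B$ starts with a transition that selects, uniformly, one of $2(k+1)$ consecutive time windows of $d+1$ stages each. Rewards are zero until the selected window. Its first $d$ stages yield fair $\pm1$ rewards, with sum $X_d$. At its last stage an action $a\in\{-1,1\}$ is chosen, and $aL$ is then paid.

A fully informed policy chooses $a$ opposite in sign to $X_d$, breaking ties with a fair coin. It has mean zero and second moment
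$$q=d+L^2-2L\,\mathbb E|X_d|\le2L^2 .$$

A calendar has no date in the selected window with probability at least $1/2$, independently of the coins. On that event, $a$ is independent of $X_d$. Off that event, we still have $aX_d\ge-|X_d|$. The second moment of a calendar policy is thus at least $q+L\,\mathbb E|X_d|$.

Hölder's inequality and $\mathbb EX_d^4\le3d^2$ give $\mathbb E|X_d|\ge\sqrt{d/3}$. Every policy has mean at most $L$, so Proposition 2 applies. The construction takes at most $3n+2\le T$ stages. **q.e.d.**

The reward variances in this example add up to at most $d<T/(k+1)$. Hence the example also defeats the rule that audits each time the accumulated variance has grown by $\bar\sigma^2/(k+1)$. A better rule has to audit more often at the start.

## IV. Simulating a Policy with Few Audits

The upper bounds follow from a statement about arbitrary policies, optimal or not.

**Theorem 4.** *Let $k+1\le T$ and $\pi\in\Pi_{h,u}$. In each case below there is a $k$-audit policy $\hat\pi$ that generates simulated rewards $R_t^*$, with sum $W_T^*$. The states, actions, and simulated rewards under $\hat\pi$ have the same joint law as the states, actions, and rewards under $\pi$. The true cumulative reward satisfies*
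$$W_T=W_T^*+Y-M,\qquad \mathbb E[Y\mid W_T^*]=0,\qquad \mathbb EM=0,\qquad \mathbb EY^2\le\frac{C\bar\sigma^2}{k+1}.\tag{1}$$

*(a) We can take $\hat\pi\in\Pi_k^{\rm cal}$, with $\mathbb EM^2\le C\bar\sigma^2/(k+1)$.*

*(b) We can take $\hat\pi\in\Pi_k^{\rm self}$, with $\mathbb EM^2\le CK^2+C\bar\sigma^2/(k+1)^2$.*

*(c) If the MDP is $\beta$-regular, the term $CK^2$ in (b) can be dropped, with constants that depend on $\beta$.*

By (1), we have $J_{\hat\pi}=J_\pi$ and $V_{\hat\pi}-V_\pi=-2\,\mathrm{Cov}(W_T^*,M)+\mathbb E(Y-M)^2$. Therefore
$$|V_{\hat\pi}-V_\pi|\le2\sqrt{V_\pi\,\mathbb EM^2}+2\,\mathbb EM^2+2\,\mathbb EY^2 .$$
Apply this to policies with $J_\pi\ge\lambda$ and $V_\pi\to v^*(\lambda)$, and note that $K\le\bar\sigma/(k+1)$ when $k+1\le\sqrt T$. This gives all the upper bounds in Theorem 1. The rest of the section proves Theorem 4.

### A. A Density That Can Be Split

Call a law *$\sigma$-small* if it is the law of a finite sum of independent mean-zero variables, each bounded in absolute value by $2\sigma$, with total variance at most $2\sigma^2$. The point mass $\delta_0$ is included. By Bernstein's inequality, such a law has eighth moment at most $C\sigma^8$.

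We need one density that has every $1$-small law as a convolution factor.

**Proposition 3.** *There is an even probability density $\kappa(x)\asymp(1+|x|)^{-6}$ with the following property. To each $1$-small law $\mu$ one can assign a probability density $\kappa_\mu$, with $\kappa/2\le\kappa_\mu\le3\kappa/2$ and $\kappa_{\delta_0}=\kappa$, so that*
$$\kappa_{\mu*\nu}*\nu=\kappa_\mu\tag{2}$$
*whenever $\mu$ and $\mu*\nu$ are $1$-small. In particular, $\kappa_\mu*\mu=\kappa$, and $\kappa_\mu$ has mean zero.*

**Proof.** Let $\omega(x)=(1+|x|)^6$ and $\|f\|=\int|f|\,\omega$. Since $\omega(x+y)\le\omega(x)\omega(y)$, we have $\|f*g\|\le\|f\|\,\|g\|$.

Let $\varphi$ be the probability density proportional to $\int_{x-2}^{x+2}(\sin u/u)^6\,du$. It is even, it satisfies $\varphi\asymp1/\omega$, and its Fourier transform vanishes outside $[-6,6]$. From $1/\omega(x-y)\le\omega(y)/\omega(x)$ we obtain the pointwise bound
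$$|\varphi*f|\le C\|f\|\,\varphi .\tag{3}$$

Fix a real Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-6,6]$. Let $\Lambda\ge1$, let $N$ have a $1$-small law $\mu$, and let $\tilde\mu$ be the law of $N/\Lambda$. Put $f=\psi-\psi*\tilde\mu$. We have
$$\|\psi-\psi(\cdot-y)\|\le|y|\,\omega(y)\,\|\psi'\|,$$
so the moment bound on $N$ gives $\|f\|\le C/\Lambda$.

Fix a universal $\Lambda$ so large that $\|f\|\le1/2$ and that, by (3), the function
$$\varphi_\mu=\varphi+\varphi*\sum_{i\ge1}f^{*i}$$
lies between $\varphi/2$ and $3\varphi/2$. On $[-6,6]$ we have $\hat f=1-\hat{\tilde\mu}$. Hence $\hat\varphi_\mu=\hat\varphi/\hat{\tilde\mu}$ there, and $\hat\varphi_\mu=0$ elsewhere. In particular, $\varphi_\mu$ has integral one.

Let $\kappa$ and $\kappa_\mu$ be the dilations of $\varphi$ and $\varphi_\mu$ by the factor $\Lambda$. Equation (2) follows by comparing Fourier transforms. **q.e.d.**

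Rescaling gives densities $\kappa^\sigma$ and $\kappa_\mu^\sigma$ with the same properties for $\sigma$-small laws. Their second moments are at most $C\sigma^2$.

### B. Calendar Audits

We first describe what $\hat\pi$ does between audits. This part is common to all three cases.

The audits divide time into *periods*. Let $N$ be the sum of $R_t-\bar r_t$ over the completed stages of the current period, and let $\mu$ be the convolution of the corresponding laws $\nu_t$. The policy always knows $\mu$, and it learns $N$ at the next audit. Each period has a scale $\sigma$, chosen so that $\mu$ stays $\sigma$-small throughout the period.

The policy keeps three numbers: a *buffer* $Z$, the total $M$ of fictitious deposits into the buffer, and the total $F$ written off from it. Initially $Z$ is drawn from $\kappa^\sigma$, and $M=Z$, $F=0$.

Let $\mathcal G$ denote the simulated history so far: the states, the actions, the simulated rewards, and the randomization used by $\pi$. Let $\mathcal I\supset\mathcal G$ denote everything that $\hat\pi$ has observed or generated. The audit dates, $\sigma$, and $\mu$ will all be determined by $\mathcal G$. We maintain four properties, which hold at the start.

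- **(P1)** $W_t-W_t^*+M=Z+N+F$.
- **(P2)** Given $\mathcal G$, the buffer $Z$ has density $\kappa_\mu^\sigma$.
- **(P3)** Given $\mathcal I$, the unobserved noise $N$ has law $\mu$.
- **(P4)** $\mathbb E[F\mid\mathcal G,Z]=0$.

At stage $t$, the policy chooses $A_t$ as $\pi$ would on the simulated history. It then draws a number $\eta$, giving each $x$ in the support of $\nu_t$ the probability
$$\nu_t(x)\,\frac{\kappa^\sigma_{\mu*\nu_t}(Z-x)}{\kappa^\sigma_\mu(Z)} .$$
These probabilities add up to one by (2). The policy sets $R_t^*=\bar r_t+\eta$, replaces $Z$ by $Z-\eta$, and replaces $\mu$ by $\mu*\nu_t$.

By (P2), given $\mathcal G$ and the action, the pair $(\eta,Z-\eta)$ has the product law $\nu_t\otimes\kappa^\sigma_{\mu*\nu_t}$. It is also conditionally independent of the next state. Thus the simulated history is extended with exactly the law it has under $\pi$, and (P2) is preserved.

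Both sides of (P1) increase by $R_t-\bar r_t-\eta$. Property (P3) is preserved because, given the past and the action, the new noise has law $\nu_t$, and nothing that the policy sees at this stage depends on the noise of the current period. Property (P4) is preserved because the conditional law of the newly generated variables, given $\mathcal I$, depends only on $(\mathcal G,Z)$.

At time $T$, put $Y=Z+N+F$. Then (P1) gives $W_T=W_T^*+Y-M$, and (P2)–(P4) give $\mathbb E[Y\mid\mathcal G]=0$. It remains to specify the audits and to bound $M$ and $Y$.

**Proof of Theorem 4(a).** Let $\ell=\lceil T/(k+1)\rceil$. Audit at the positive multiples of $\ell$ below $T$, of which there are at most $k$. Use the scale $\sigma=K\sqrt\ell$ in every period.

At an audit, replace $Z$ by $Z+N$, and reset $N=0$ and $\mu=\delta_0$. By (P2) and (P3), $Z$ and $N$ are independent given $\mathcal G$, so the new buffer has density $\kappa_\mu^\sigma*\mu=\kappa^\sigma$. All four properties persist.

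Here $F=0$ throughout, and $M$ is the initial buffer. Hence $\mathbb EM=0$, and both $\mathbb EM^2$ and $\mathbb EY^2$ are at most $C\sigma^2\le C\bar\sigma^2/(k+1)$. **q.e.d.**

### C. Self-Timed Audits

In the preceding construction, the only error correlated with $W_T^*$ is the initial deposit. We now start with a small buffer and let it grow, by slightly exaggerating the noise found at each audit.

Let $h(z)=1+z^2$ for $z\ne0$, and let $h(0)=0$.

**Proposition 4.** *Let $Z$ and $N$ be independent, with $N$ having a $1$-small law. Suppose that $Z$ has mean zero and a finite fourth moment, and that $\mathbb P(Z\in A)\ge\frac p2\int_A\kappa$ for all Borel sets $A$. For $\alpha\ge0$, let $X=Z+N+\alpha h(Z)N$. Then $\mathbb EX=0$ and, for all real $x$,*
$$\mathbb E(X-x)_+\ \ge\ \mathbb E(Z+N-x)_+ + c\,\alpha p\,\mathrm{Var}(N)^2\,(1+|x|)^{-4}.\tag{4}$$
*Moreover,*
$$\mathbb EX^2=\mathbb E(Z+N)^2+\mathbb E\big[2\alpha h(Z)+\alpha^2h(Z)^2\big]\,\mathrm{Var}(N).\tag{5}$$

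**Proof.** The two identities follow from independence and $\mathbb EN=0$. For (4), convexity gives
$$(X-x)_+\ge(Z+N-x)_++\alpha h(Z)N\,\mathbf 1\{Z+N>x\}.$$
Since $\mathbb E[h(Z)N\,\mathbf 1\{Z>x\}]=0$, the last term has the same expectation as
$$\alpha h(Z)N\big(\mathbf 1\{Z>x-N\}-\mathbf 1\{Z>x\}\big).$$
This variable is nonnegative, and it equals $\alpha h(Z)|N|$ when $Z$ lies strictly between $x-N$ and $x$. Within distance one of $x$, we have $h\kappa\ge c(1+|x|)^{-4}$ almost everywhere. The expectation is therefore at least
$$c\,\alpha p\,(1+|x|)^{-4}\,\mathbb E\big[|N|\min(|N|,1)\big].$$
Finally, the Cauchy–Schwarz inequality gives
$$\mathrm{Var}(N)^2\le\mathbb E\big[|N|\min(|N|,1)\big]\;\mathbb E\big[N^2\max(|N|,1)\big],$$
and the last factor is at most $C$. **q.e.d.**

We use the following theorem of Strassen (1965). Suppose that integrable variables $X$ and $X'$ have equal means, and that $\mathbb E(X-x)_+\ge\mathbb E(X'-x)_+$ for all $x$. Then they can be coupled so that $\mathbb E[X\mid X']=X'$.

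When $X$ is square integrable, this coupling satisfies $\mathbb E(X-X')^2=\mathbb EX^2-\mathbb EX'^2$. A policy that knows $X$ can generate $X'$ from its conditional law. Only finitely many pairs of laws arise below, and we fix one coupling for each.

**Proof of Theorem 4(b).** *The dates.* Put
$$b=2\bar\sigma(k+1)^{-3/2},\qquad \sigma_j=K+jb\quad(j\ge1).$$
Period $j$ has scale $\sigma_j$. It ends, with an audit, as soon as the variance of $\mu$ reaches $\sigma_j^2$. One stage adds at most $K^2$ to this variance, so $\mu$ stays $\sigma_j$-small.

The variances of all the $\nu_t$ add up to at most $\bar\sigma^2$, whereas
$$\sum_{j=1}^{k+1}\sigma_j^2\ge b^2(k+1)^3/3>\bar\sigma^2 .$$
Hence there are at most $k$ audits.

*The $j$th audit.* Condition on $\mathcal G$, and use units in which $\sigma_j=1$. The next scale is $1+\gamma$, where $\gamma=b/\sigma_j\le1$. The variables $Z\sim\kappa_\mu$ and $N\sim\mu$ are independent, $1\le\mathrm{Var}(N)\le2$, and $Z+N\sim\kappa$.

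For $\xi\sim\kappa$, convexity and symmetry give
$$\mathbb E\big((1+\gamma)\xi-x\big)_+-\mathbb E(\xi-x)_+\le\gamma\,\mathbb E\big[\xi\,\mathbf 1\{(1+\gamma)\xi>|x|\}\big]\le C\gamma(1+|x|)^{-4}.$$
Let $\alpha=C_1\gamma$, with $C_1$ a large universal constant, and put
$$\zeta=\alpha h(Z)N,\qquad X=Z+N+\zeta .$$
By (4) with $p=1$ and Strassen's theorem, the policy can generate from $X$ a variable $X'\sim\kappa^{1+\gamma}$ with $\mathbb E[X\mid X']=X'$. It then makes the updates
$$Z\leftarrow X',\qquad M\leftarrow M+\zeta,\qquad F\leftarrow F+(X-X'),$$
and resets $N=0$ and $\mu=\delta_0$.

Properties (P1)–(P3) are immediate. For (P4), note that the conditional law of $(N,X')$, given the information $\mathcal I$ before the audit, depends only on $(\mathcal G,Z)$. The old values therefore satisfy
$$\mathbb E[F\mid\mathcal G,Z,N,X']=0 .\tag{6}$$
Together with $\mathbb E[X-X'\mid\mathcal G,X']=0$, this gives (P4) for the new values.

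*The errors.* By (6), each write-off $X-X'$ is orthogonal to the old value of $F$. By (P3), each deposit $\zeta$ has mean zero given the information before the audit, so it is orthogonal to the old value of $M$.

The tail bound on $\kappa$ gives $\mathbb Eh(Z)^2\le C$, and so $\mathbb E\zeta^2\le C\gamma^2$. Since $\mathbb EX'^2\ge\mathbb E(Z+N)^2$, equation (5) gives $\mathbb E(X-X')^2\le C\gamma$. In the original units, these two bounds are $Cb^2$ and $Cb\sigma_j$. Summing over the audits, we find that $\mathbb EM=0$ and
$$\mathbb EM^2\le C\sigma_1^2+Ckb^2\le CK^2+\frac{C\bar\sigma^2}{(k+1)^2},\qquad \mathbb EF^2\le Ckb\,\sigma_{k+1}\le C\sigma_{k+1}^2 .$$
The final values of $Z$ and $N$ also have second moments at most $C\sigma_{k+1}^2$. Since $\sigma_{k+1}\le3\bar\sigma/\sqrt{k+1}$, the bound on $\mathbb EY^2$ follows. **q.e.d.**

### D. Regular Rewards

The term $CK^2$ is the cost of the initial buffer. With regular rewards, that buffer can itself be grown from almost nothing.

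**Proof of Theorem 4(c).** By part (b), we may assume that $k+1>\sqrt T$. Reserve $m=\lfloor k/2\rfloor$ audits for a start-up phase, and use the remaining $k-m$ as in part (b). The first scale of that scheme satisfies $K\le\sigma_1\le5K$. We use units in which $\sigma_1=1$, so every random reward has variance at least $\beta/25$. Constants may now depend on $\beta$.

For $0\le i\le m$, let
$$p_i=\Big(\frac{i+1}{m+1}\Big)^2,\qquad \rho_i=(1-p_i)\delta_0+p_i\kappa .$$
During the start-up phase, (P2) is replaced by the statement that, after $i$ audits, $Z$ has law $\rho_i$ given $\mathcal G$. We begin with $M=Z\sim\rho_0$ and $F=0$. Since $\rho_m=\kappa$, the scheme of part (b) can take over after $m$ audits with no new initial deposit.

In this phase a deterministic reward is simply copied. After each random reward, the policy audits at once and learns $N=R_t-\bar r_t$. Only then does it generate $R_t^*$, as follows.

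Suppose that $i<m$ audits were made earlier, and let $\xi\sim\kappa$ be independent of $N$. Since $|N|\le2$,
$$\mathbb E(\xi+N-x)_+-\mathbb E(N-x)_+=\mathbb E\big(\xi-|N-x|\big)_+\le C(1+|x|)^{-4}.$$
Also $p_{i+1}-p_i\le3p_i/(i+1)$. So passing from $\rho_i*\nu_t$ to $\rho_{i+1}*\nu_t$ raises the expectation of $(\cdot-x)_+$ by at most $Cp_i(i+1)^{-1}(1+|x|)^{-4}$.

Take $\alpha=C_2/(i+1)$, with $C_2$ large enough in terms of $\beta$, and define $\zeta$ and $X$ as before. By (4) with $p=p_i$, the policy can generate from $X$ a variable $X'\sim\rho_{i+1}*\nu_t$ with $\mathbb E[X\mid X']=X'$. It then splits $X'=Z'+\eta$, drawing $(Z',\eta)$ from the law $\rho_{i+1}\otimes\nu_t$ conditioned on the sum. It sets $R_t^*=\bar r_t+\eta$ and $Z\leftarrow Z'$, and updates $M$, $F$, $N$, and $\mu$ as before.

The product law of $(Z',\eta)$ gives both the correct simulated reward and the modified (P2). Properties (P1) and (P3) are immediate. The split uses only $\mathcal G$, $X'$, and fresh randomization, so (P4) and the two orthogonality relations follow as in part (b).

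Because $h(0)=0$, both $\mathbb Eh(Z)$ and $\mathbb Eh(Z)^2$ are at most $Cp_i$. Using (5) again, we obtain
$$\mathbb E\zeta^2\le C\alpha^2p_i\le\frac C{(m+1)^2},\qquad \mathbb E(X-X')^2\le C(\alpha+\alpha^2)p_i\le\frac C{m+1}.$$
The initial deposit has second moment at most $C/(m+1)^2$. In the original units, the start-up phase therefore contributes at most $CK^2/(m+1)$ to $\mathbb EM^2$ and at most $CK^2$ to $\mathbb EF^2$. If the horizon ends during this phase, then also $\mathbb EZ^2\le CK^2$. Since $K^2\le\bar\sigma^2/(k+1)$ and $m+1\ge(k+1)/2$, all these contributions are within the claimed bounds. **q.e.d.**

## V. Conclusions

We have determined what it costs, in variance, to observe the cumulative reward only a few times. The freedom to time the observations changes the rate from $k^{-1/2}$ to $k^{-1}$. The timing rules that achieve this depend only on the states and actions. In the ranges covered by Theorem 1, letting the dates also depend directly on the audited values cannot improve the worst-case order.

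The simulation applies to other criteria as well. For a utility function $U$ with bounded first and second derivatives, (1) and Taylor's theorem give
$$\big|\mathbb EU(W_T)-\mathbb EU(W_T^*)\big|\le\|U'\|_\infty\,\mathbb E|M|+\tfrac12\|U''\|_\infty\,\mathbb EY^2 .$$
A single self-timed policy thus imitates $\pi$ at rate $1/k$ for all such utilities at once, in the same ranges of $k$.

The standard deviation behaves differently. By Theorem 4(a), calendar audits change it by at most $C\bar\sigma/\sqrt{k+1}$. The example in Theorem 2(a) shows that self-timed audits can do no better in the worst case.

Three questions remain open.

(a) When $k>\sqrt T$ and the reward variances can be positive but arbitrarily small, our upper bound for self-timed audits has an extra term of order $K\sqrt v$. Can this term be removed?

(b) Our results concern information, and we make no claim about running time. How hard is it to find a nearly optimal $k$-audit policy for a given MDP?

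(c) Our policies remember past states. What is the loss if, between audits, a policy may use only the time, the current state, and the last audited value?
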